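\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\TX}{\mathcal{T}_X}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{Constraint Preserving Update Schemes of Least Degree\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the search curves of feasible methods for the constraint $X^{\T}X=I_p$, $X\in\R^{n\times p}$. The update schemes of Wen--Yin and Jiang--Dai are rational in the stepsize, of degree $2\min\{p,\lfloor n/2\rfloor\}$, and spend order $np^2$ flops on every trial stepsize. We determine the least degree of any scheme with uniformly bounded acceleration: it is two if $n\ge 2p+1$ or $n\le 3$, and four otherwise. In particular, for $n\ge 2p+1$ every tangent direction is tangent to a round circle contained in the manifold. After an $O(np^2)$ setup, each trial stepsize then costs at most $8np$ flops, for all $n$ and $p$. On the circles, exact line search for any quadratic objective reduces to one quartic equation. We also show that the Jiang--Dai degree is optimal among orthogonally invariant schemes, and that no smooth retraction has only circles as its curves unless $p=1$ or $n\le3$.
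\end{abstract}

\section{Introduction}

We are concerned with line search for the problem
\begin{equation}\label{prob}
\min_{X\in\R^{n\times p}}\ \mF(X),\quad\text{s.t.}\quad X^{\T}X=I_p,
\end{equation}
where $1\le p\le n$, $n\ge2$, and $\mF$ is differentiable. Its feasible set is the Stiefel manifold $\St$. Eigenvalue problems, Procrustes problems and sums of heterogeneous quadratic forms are instances with quadratic $\mF$; see \cite{AMS,EAS,JD,WY} for these and other applications.

A feasible method chooses a tangent direction and searches along a curve $Y(\tau)$ in $\St$ with that initial velocity. Jiang and Dai \cite{JD} placed the known curves in a common framework and compared two costs: that of the first trial stepsize, and that of each new one. Their table shows a marked difference between the sphere and the general case. For $p=1$ every curve in it lies on a circle, and a new trial point is a linear combination of stored vectors. For $p>1$ every listed scheme pays at least $2np^2$ flops for a new trial point. Their own scheme is a rational function of $\tau$ whose degree grows with $p$. This suggests the following question.
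\begin{quote}
\emph{How small can the degree of a constraint preserving update scheme be? In particular, can one always search along a circle?}
\end{quote}

To our knowledge the question has not been considered. Later retractions \cite{GL,JZ,PG} pursue higher order, a closed-form inverse or more general constraints, and they still need matrix products for each stepsize. The cost of backtracking has instead been reduced by evaluating the retraction less often \cite{SYA} or by giving up feasibility \cite{AP}. Cheap exact line search is known in special situations. For the eigenvalue problem, a diagonalization decouples the columns \cite{ASV}. The closest work on the algorithmic side is that of Xu \cite{Xu}, who minimizes a least-squares objective over the circle of a Givens rotation by solving a quartic equation. Those circles exist for coordinate directions, which have rank at most two, and they do not cover a general gradient or Newton direction. On the geometric side, Timorin \cite{Tim} studied analytic maps that send lines to circles and related them to quadratic maps between spheres.

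We answer the question for all $n$ and $p$. Call a scheme \emph{uniform} if $\|Y''(0)\|_{\F}\le\kappa\|Y'(0)\|_{\F}^2$ for some constant $\kappa$. This is a weak form of the estimate on which the convergence proof of \cite{JD} rests. Firstly, we show that the least degree of a uniform scheme is
\[
\begin{cases}2,&\text{if } n\ge 2p+1 \text{ or } n\le 3,\\ 4,&\text{if } 4\le n\le 2p.\end{cases}
\]
For $n\ge2p+1$ our circles have the largest radius that the constraint allows. Their existence is deduced from a factorization theorem of Blekherman, Plaumann, Sinn and Vinzant \cite{BPSV}. The scheme of degree four is explicit, belongs to the framework of \cite{JD}, and also works on the orthogonal group.

Secondly, we explain why the usual constructions miss these curves. No scheme that commutes with orthogonal changes of basis has a smaller degree than that of Jiang and Dai. Moreover, for $p\ge2$ and $n\ge4$ the circles cannot be assembled into a twice continuously differentiable retraction.

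Finally, we draw the consequences for line search. The cost of a new trial point drops from order $np^2$ to order $np$, which is the size of the output. Exact line search for a polynomial objective becomes a scalar equation whose degree is independent of $n$ and $p$. The usual global convergence rate is retained, with constants for the curves that do not depend on the dimensions.

In \S\ref{sec:prelim} we recall the existing schemes and define the degree. The new schemes and their optimality are the subject of \S\ref{sec:schemes}. Line search and convergence are treated in \S\ref{sec:method}, other constraints in \S\ref{sec:ext}, and \S\ref{sec:concl} concludes. The proofs of the lower bounds are collected in the appendices.

\emph{Notation:} We write $\sym(B)=(B+B^{\T})/2$, $\langle B,C\rangle=\operatorname{tr}(B^{\T}C)$, and $\|\cdot\|_{\F}$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The vectors $e_j$ are the coordinate vectors, and $G=\mathcal D\mF(X)$ is the Euclidean gradient. The tangent space at $X\in\St$ is $\TX=\{E:\sym(X^{\T}E)=0\}$. For $E\in\TX$ we always put
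\[
\Omega=X^{\T}E,\qquad W=-(I_n-XX^{\T})E,\qquad M=E^{\T}E,
\]
so that $E=X\Omega-W$ and $M=\Omega^{\T}\Omega+W^{\T}W$. Throughout, $m=\min\{p,\lfloor n/2\rfloor\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Existing update schemes}

An \emph{update scheme} assigns to each $X\in\St$ and $E\in\TX$ a $C^2$ curve $Y(\tau)=Y(\tau;X,E)$ in $\St$, $\tau\in\R$, with $Y(0)=X$ and $Y'(0)=-E$. For $E=0$ we take the constant curve. No regularity in $(X,E)$ is required. A retraction $\mathcal R$ \cite{AMS} gives the scheme $Y(\tau)=\mathcal R_X(-\tau E)$.

The framework of \cite{JD} starts from curves of the form
\begin{equation}\label{frame}
Y(\tau)=XR(\tau)+WN(\tau),\qquad R(\tau),N(\tau)\in\R^{p\times p}.
\end{equation}
It contains the geodesic, polar and QR schemes, as well as the Jiang--Dai scheme
\begin{equation}\label{JD}
Y_{\rm jd}(\tau)=(2X+\tau W)J(\tau)^{-1}-X,\qquad J(\tau)=I_p+\frac{\tau^2}{4}W^{\T}W+\frac{\tau}{2}\Omega .
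\end{equation}
The latter traces the same curve as the scheme of Wen and Yin \cite{WY}. We need its Cayley form. Let
\begin{equation}\label{A}
A=EX^{\T}+XW^{\T}=X\Omega X^{\T}-WX^{\T}+XW^{\T}.
\end{equation}
This matrix is skew-symmetric, its range lies in that of $[X,W]$, and
\begin{equation}\label{Abound}
AX=E,\qquad \rank A\le 2m,\qquad \|A\|_2\le\sqrt2\,\|E\|_2,\qquad \|A\|_{\F}\le\sqrt2\,\|E\|_{\F}.
\end{equation}
The norm bounds follow from $\|Az\|_2\le\|E\|_2(\|X^{\T}z\|_2+\|(I_n-XX^{\T})z\|_2)$ and $\|A\|_{\F}^2=\|\Omega\|_{\F}^2+2\|W\|_{\F}^2$. Since $(I_n+\frac\tau2A)(2X+\tau W)=2XJ(\tau)$, we have
\begin{equation}\label{cayley}
Y_{\rm jd}(\tau)=\Big(I_n+\frac\tau2A\Big)^{-1}\Big(I_n-\frac\tau2A\Big)X .
\end{equation}

\subsection{Degree and uniformity}

The \emph{degree} of a curve is the least $d$ such that $Y(\tau)=P(\tau)/q(\tau)$, with a real matrix polynomial $P$ and a real scalar polynomial $q$ of degree at most $d$. It is infinite if the curve is not rational. The degree of a scheme is the supremum of the degrees of its curves.

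A feasible curve is bounded. Hence, in lowest terms, $q$ has no real zero and $\deg P\le\deg q$, so a finite degree is even. A curve of degree $d$ can be written as
\begin{equation}\label{stored}
Y(\tau)=X+\sum_{k=1}^{d}\frac{\tau^k}{q(\tau)}P_k .
\end{equation}
Once $P_1,\dots,P_d$ are stored, a trial point costs $2dnp$ flops, apart from the scalar coefficients. We call a curve \emph{planar} if it lies in a two-dimensional affine subspace of $\R^{n\times p}$. By \eqref{stored}, curves of degree two are planar.

A scheme is \emph{uniform} if there is a constant $\kappa$, possibly depending on $n$ and $p$, such that
\begin{equation}\label{uniform}
\|Y''(0;X,E)\|_{\F}\le\kappa\|E\|_{\F}^2\qquad\text{for all } X\in\St,\ E\in\TX .
\end{equation}
This follows from the inequality $\|Y'(\tau)-Y'(0)\|_{\F}\le\kappa\tau\|E\|_{\F}^2$, which is used in \cite[\S4.2]{JD} to bound the accepted stepsizes from below. Every $C^2$ retraction is uniform, by compactness. By \eqref{Abound}, \eqref{cayley} and the real Schur form of $A$, the scheme \eqref{JD} has degree at most $2m$. It is uniform because $Y_{\rm jd}''(0)=AE$.

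We shall use the following theorem \cite[Corollary 1.5]{BPSV}. It was also found by Leep, and another proof is given in \cite[Corollary 2.8]{HS}.

\begin{fact}\label{fact}
Let $Q(t)$ be a real symmetric $p\times p$ matrix polynomial with $Q(t)\succeq0$ for all $t\in\R$. Then $Q(t)=B(t)^{\T}B(t)$ for a real $(p+1)\times p$ matrix polynomial $B(t)$.
\end{fact}

\section{Update schemes of least degree}\label{sec:schemes}

As in \cite{JD}, we start from a curve with undetermined coefficients. For $\nu>0$ and $H\in\R^{n\times p}$ consider
\begin{equation}\label{circle}
Y(\tau)=X+\frac{-\tau E+\frac{\tau^2}{2}H}{1+\frac{\nu^2\tau^2}{4}} .
\end{equation}
In terms of the angle $\theta=2\arctan(\nu\tau/2)$, this is
\begin{equation}\label{angle}
Y=X-\frac{\sin\theta}{\nu}E+\frac{1-\cos\theta}{\nu^2}H .
\end{equation}
Feasibility turns out to be equivalent to the three equations
\begin{equation}\label{C}
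\text{(a)}\ \ \sym(X^{\T}H)=-M,\qquad \text{(b)}\ \ \sym(E^{\T}H)=0,\qquad \text{(c)}\ \ H^{\T}H=\nu^2M ,
\end{equation}
and the same equations govern all planar curves.

\begin{lemma}\label{lem:circle}
Let $X\in\St$ and $E\in\TX$.
\begin{enumerate}
\item[\rm(i)] If \eqref{C} holds, then \eqref{circle} is feasible, $Y'(0)=-E$, and for all $\tau$
\[
\|Y'(\tau)\|_2\le\|E\|_2,\qquad \|Y'(\tau)\|_{\F}\le\|E\|_{\F},\qquad \|Y''(\tau)\|_{\F}\le\nu\|E\|_{\F}.
\]
For $E\ne0$, \eqref{angle} is a circle of radius $\|E\|_{\F}/\nu$.
\item[\rm(ii)] Let $E\neq0$, and let $Y$ be a planar feasible $C^2$ curve, defined near $0$, with $Y(0)=X$ and $Y'(0)=-E$. Write $Y''(0)=\alpha E+H$ with $\langle E,H\rangle=0$, and put $\nu=\|H\|_{\F}/\|E\|_{\F}$. Then \eqref{C} holds, $\nu\ge\|E\|_2$, and $Y$ lies on the circle \eqref{angle}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $q=1+\nu^2\tau^2/4$, expansion gives
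\[
q^2(Y^{\T}Y-I_p)=\tau^2\big(\sym(X^{\T}H)+M\big)-\tau^3\sym(E^{\T}H)+\frac{\tau^4}{4}\big(\nu^2\sym(X^{\T}H)+H^{\T}H\big),
\]
which vanishes by \eqref{C}. By (b) and (c),
\[
(aE+bH/\nu)^{\T}(aE+bH/\nu)=(a^2+b^2)M\qquad\text{for all } a,b\in\R .
\]
So \eqref{angle} is a circle of the stated radius. Moreover $Y=X-(\operatorname{Re}\zeta)E+(\operatorname{Im}\zeta)H/\nu$ with $\zeta=\tau/(1-i\nu\tau/2)$. The bounds follow from $\zeta'=(1-i\nu\tau/2)^{-2}$ and $\zeta''=i\nu(1-i\nu\tau/2)^{-3}$.

(ii) Differentiating $Y^{\T}Y=I_p$ twice at $0$ gives (a). In particular $H\ne0$, so the plane of the curve is spanned by $E$ and $H$. Thus $Y=X-aE+bH$ with $a=\tau+O(\tau^2)$ and $b=\tau^2/2+o(\tau^2)$. Feasibility reads
\[
(a^2-2b)M-2ab\,\sym(E^{\T}H)+b^2H^{\T}H=0 .
\]
Its trace is $a^2-2b+\nu^2b^2=0$, which is the equation of the circle \eqref{angle}. Substituting this back and dividing by $b$, we get for small $\tau\neq0$
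\[
2a\,\sym(E^{\T}H)=b\,(H^{\T}H-\nu^2M).
\]
Since $b/a\to0$, (b) follows, and then (c). Finally, let $v$ be a unit vector with $\|Ev\|_2=\|E\|_2$. By (a) and (c), $\|E\|_2^2=-(Xv)^{\T}Hv\le\|Hv\|_2=\nu\|E\|_2$.
\end{proof}

\subsection{A scheme of degree two}

The idea is visible in $\mathcal S_{5,2}$. Let $X=[e_1,e_2]$ and $E=[e_3,\epsilon e_4]$ with $0<\epsilon<1$. The scheme \eqref{JD} moves the two columns along great circles at different angular speeds. We may instead bend the slow column into a small circle, so that both have the same angular speed. This corresponds to $\nu=1$ and $H=[-e_1,\,-\epsilon^2e_2+\epsilon\sqrt{1-\epsilon^2}\,e_5]$. One might expect every slow column to need a spare dimension of its own. In fact a single spare dimension serves all of them.

\begin{theorem}\label{thm:two}
Let $n\ge2p+1$, $X\in\St$ and $0\ne E\in\TX$. For every $\nu\ge\|E\|_2$ the equations \eqref{C} have a solution $H$. Hence $E$ is tangent at $X$ to a circle in $\St$ of radius $\|E\|_{\F}/\|E\|_2$, and to no larger one.
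\end{theorem}

\begin{proof}
Consider the quadratic matrix polynomial
\[
Q(t)=(t^2+\nu^2)M-(t\Omega-M)^{\T}(t\Omega-M).
\]
Since $\Omega$ is skew-symmetric, $(tX-E)^{\T}(tX-E)=t^2I_p+M$, and so $\|tX-E\|_2^2\le t^2+\nu^2$. As $t\Omega-M=(tX-E)^{\T}E$, it follows that $Q(t)\succeq0$ for all real $t$.

By Fact \ref{fact}, $Q(t)=B(t)^{\T}B(t)$, where $B(t)$ has $p+1$ rows. The diagonal entries of $Q$ have degree at most two and are sums of squares of entries of $B$. Therefore $B(t)=B_0-tB_1$. Comparing the coefficients of $t^2$ gives
\[
B_1^{\T}B_1=M-\Omega^{\T}\Omega=W^{\T}W .
\]
Hence $B_1v\mapsto Wv$ is a well-defined linear isometry from the range of $B_1$ into the null space of $X^{\T}$. That null space has dimension $n-p\ge p+1$, so the isometry extends to $\R^{p+1}$. In other words, there is $V\in\R^{n\times(p+1)}$ with $V^{\T}V=I_{p+1}$, $X^{\T}V=0$ and $VB_1=W$.

Put $H=-XM+VB_0$. Then (a) holds. Also $tE+H=X(t\Omega-M)+VB(t)$, so
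\[
(tE+H)^{\T}(tE+H)=(t\Omega-M)^{\T}(t\Omega-M)+Q(t)=(t^2+\nu^2)M .
\]
The coefficients of $t$ and $1$ give (b) and (c). The last assertion follows from Lemma \ref{lem:circle}.
\end{proof}

When $n\ge3p$, as is typical in applications, the factorization can be replaced by a dilation in the manner of Halmos \cite{Hal}. Take $V\in\R^{n\times p}$ with $V^{\T}V=I_p$ and $V^{\T}[X,E]=0$, and set
\begin{equation}\label{explicit}
\nu=\sqrt2\,\|E\|_2,\qquad H=AE+V\big(\nu^2M-(AE)^{\T}AE\big)^{1/2},
\end{equation}
where $AE=E\Omega-XW^{\T}W$. The square root exists by \eqref{Abound}. The equations \eqref{C} hold because $X^{\T}AE=-M$, the matrix $E^{\T}AE$ is skew-symmetric, and $V^{\T}A=0$. A Householder QR factorization of $[X,E]$ provides $V$, so \eqref{explicit} costs $O(np^2)$ flops. Here and below, as in \cite{JD}, an eigenvalue decomposition of order $O(p)$ is counted as $O(p^3)$ flops.

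If $\Omega=0$, which is the case for gradient directions when $X^{\T}G$ is symmetric, then $AE=-XM$. We may then use the optimal value $\nu=\|E\|_2$ with $H=-XM+V(\nu^2M-M^2)^{1/2}$.

\subsection{A scheme of degree four}

Without a spare dimension, we use a product of two circles of the orthogonal group. Two planes that rotate at the same speed can be bent into each other. We therefore split $A$ into two parts, in each of which the speeds occur in pairs. The telescoping that achieves this is modelled on the decomposition of a Hermitian matrix into a combination of four projections \cite{Nak}.

Let $E\ne0$. The real Schur form of the matrix \eqref{A} is
\[
A=\sum_{j=1}^r\omega_jK_j,\qquad K_j=v_ju_j^{\T}-u_jv_j^{\T},\qquad \omega_1\ge\dots\ge\omega_r>0,
\]
with orthonormal $u_1,v_1,\dots,u_r,v_r$. Define
\[
c_{r+1}=0,\qquad c_j=\omega_j-c_{j+1}\quad(j=r,\dots,2),\qquad \nu=c_1=\omega_1+c_2 .
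\]
Downward induction gives $0\le c_j\le\omega_j$ for $2\le j\le r$. Hence $0\le c_j\le\nu\le2\omega_1$ for all $j$. Comparing the coefficients of each $K_j$, we find
\[
A=\sum_{j=1}^rc_jS_j,\qquad S_1=K_1,\quad S_2=K_2-K_1,\quad S_j=K_j+K_{j-1}\ \ (j\ge3).
\]
For $j\ge2$ there are orthonormal vectors $w_1,\dots,w_4$, depending on $j$, such that
\[
S_j=w_2w_1^{\T}-w_1w_2^{\T}+w_4w_3^{\T}-w_3w_4^{\T}.
\]
With these vectors put $T_j=w_3w_1^{\T}-w_1w_3^{\T}+w_2w_4^{\T}-w_4w_2^{\T}$, and put $T_1=0$. Let
\[
H_j=c_j^2S_j^2+c_j\sqrt{\nu^2-c_j^2}\;T_j .
\]
Denote by $A_{\rm o}$ and $H_{\rm o}$ the sums of $c_jS_j$ and of $H_j$ over odd $j$, and by $A_{\rm e}$ and $H_{\rm e}$ the sums over even $j$. The scheme is
\begin{equation}\label{four}
Y(\tau)=U_{\rm o}(\tau)U_{\rm e}(\tau)X,\qquad U_{s}(\tau)=I_n+\frac{-\tau A_s+\frac{\tau^2}{2}H_s}{1+\frac{\nu^2\tau^2}{4}},\quad s\in\{\mathrm o,\mathrm e\}.
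\end{equation}

\begin{theorem}\label{thm:four}
For all $n$ and $p$, \eqref{four} is an update scheme of degree at most four and of the form \eqref{frame}. For all $\tau$ it satisfies
\[
\|Y'(\tau)\|_{\F}\le4\|E\|_{\F},\qquad \|Y''(\tau)\|_{\F}\le23\,\|E\|_2\|E\|_{\F}.
\]
Its representation \eqref{stored} can be computed in $O(np^2)$ flops.
\end{theorem}

\begin{proof}
The matrix $\Pi_j=-S_j^2$ is the orthogonal projector onto the range of $S_j$. For $j\ge2$, the matrix $T_j$ is skew-symmetric, and a check on $w_1,\dots,w_4$ gives $T_j^2=-\Pi_j$ and $S_jT_j=-T_jS_j$. In particular $S_jT_j$ is skew-symmetric. It follows that
\[
\sym(H_j)=-c_j^2\Pi_j,\qquad \sym(S_j^{\T}H_j)=0,\qquad H_j^{\T}H_j=\nu^2c_j^2\Pi_j .
\]
These identities also hold for $j=1$, because $c_1=\nu$. They are the equations \eqref{C} for the triple $(I_n,c_jS_j,H_j)$. Distinct indices of the same parity involve mutually orthogonal subspaces, so \eqref{C} holds for $(I_n,A_s,H_s)$ as well.

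By Lemma \ref{lem:circle}(i) with $p=n$, both $U_s(\tau)$ are orthogonal. Thus $Y$ is feasible, has degree at most four, and $Y'(0)=-(A_{\rm o}+A_{\rm e})X=-E$. The columns of $Y-X$ lie in the range of $A$, which gives the form \eqref{frame}.

Next, by \eqref{Abound},
\[
\|A_{\rm o}\|_{\F}^2+\|A_{\rm e}\|_{\F}^2=2\nu^2+4\sum_{j=2}^rc_j^2\le8\sum_{j=1}^r\omega_j^2=4\|A\|_{\F}^2\le8\|E\|_{\F}^2 .
\]
Hence $\beta:=\|A_{\rm o}\|_{\F}+\|A_{\rm e}\|_{\F}\le4\|E\|_{\F}$. Lemma \ref{lem:circle}(i) gives $\|U_s'\|_{\F}\le\|A_s\|_{\F}$, $\|U_s'\|_2\le\|A_s\|_2\le\nu$ and $\|U_s''\|_{\F}\le\nu\|A_s\|_{\F}$. By the product rule, $\|Y'\|_{\F}\le\beta$ and
\[
\|Y''\|_{\F}\le\nu\beta+2\|U_{\rm o}'U_{\rm e}'\|_{\F}\le2\nu\beta\le16\sqrt2\,\|E\|_2\|E\|_{\F},
\]
where we used $\nu\le2\omega_1\le2\sqrt2\|E\|_2$.

For the cost, a QR factorization of $[X,E]$ gives an orthonormal basis of a space of dimension at most $2p$ that contains the columns of $X$ and $E$. In this basis the construction involves only matrices of order at most $2p$. Four products with the basis matrix then give $P_1,\dots,P_4$.
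\end{proof}

\subsection{Optimality of the degrees}

The dimension bound of Theorem \ref{thm:two} is sharp in a strong sense. Below it, no positive radius can be guaranteed. Slightly further below, some directions have no circle at all. The following lemma is proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[\rm(i)] Let $4\le n\le2p$ and $0<\epsilon<1$. There are $X\in\St$ and $E\in\TX$ with $\|E\|_2=1$ such that every solution of \eqref{C} has $\nu^2\ge\epsilon^{-2}-1$.
\item[\rm(ii)] For $n>2p\ge4$, the same is true of every solution whose columns lie in the range of $[X,E]$.
\item[\rm(iii)] If $n\le2p-4$, there is a nonzero tangent direction for which \eqref{C} has no solution for any $\nu$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
The least degree of a uniform update scheme on $\St$ is two if $n\ge2p+1$ or $n\le3$, and four if $4\le n\le2p$. Among uniform schemes of the form \eqref{frame}, it is two if $p=1$ or $n\le3$, and four otherwise.
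\end{theorem}

\begin{proof}
The degree of a scheme is infinite or a positive even number. If $p=1$ or $n\le3$, then $m=1$ and \eqref{JD} is a uniform scheme of degree two. For $n\ge2p+1$, Theorem \ref{thm:two} with $\nu=\|E\|_2$ gives a scheme of degree two with $\kappa=1$. In all cases, Theorem \ref{thm:four} gives a scheme of the form \eqref{frame} and degree at most four with $\kappa=23$.

It remains to exclude degree two when $4\le n\le2p$, and for the form \eqref{frame} when $n>2p\ge4$. A scheme of degree two has planar curves. Apply Lemma \ref{lem:circle}(ii) to the pair $(X,E)$ of Lemma \ref{lem:lower}(i) or (ii), respectively. Since $\|E\|_{\F}\le\sqrt p$,
\[
\frac{\|Y''(0)\|_{\F}}{\|E\|_{\F}^2}\ge\frac{\nu}{\|E\|_{\F}}\ge\sqrt{\frac{\epsilon^{-2}-1}{p}} .
\]
Letting $\epsilon\to0$ shows that \eqref{uniform} fails.
\end{proof}

By Lemma \ref{lem:lower}(iii), uniformity is needed for the first statement only in the strip $2p-3\le n\le2p$. Outside it, the stated degree is the least among all update schemes.

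\subsection{Comparison with the existing schemes}

The geodesic, polar and Jiang--Dai schemes share two properties. They come from smooth retractions, and they are \emph{invariant}, in the sense that
\[
Y(\tau;Q_nXQ_p,Q_nEQ_p)=Q_nY(\tau;X,E)Q_p
\]
for all orthogonal $Q_n\in\R^{n\times n}$ and $Q_p\in\R^{p\times p}$. Each property obstructs a low degree. The proofs of the next two statements are in Appendices \ref{app:inv} and \ref{app:smooth}.

\begin{proposition}\label{prop:inv}
Every invariant scheme has degree at least $2m$. Hence \eqref{JD} has degree exactly $2m$ and is optimal among invariant schemes.
\end{proposition}

\begin{theorem}\label{thm:smooth}
Let $p\ge2$, $n\ge4$ and $X\in\St$. Let $\mathcal R$ be a $C^2$ map from a neighborhood of $0$ in $\TX$ to $\St$, with $\mathcal R(0)=X$ and $\mathrm D\mathcal R(0)=\mathrm{id}$. Then the curve $\tau\mapsto\mathcal R(-\tau E)$ is not planar for some $E\in\TX$.
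\end{theorem}

In the remaining cases, $p=1$ or $n\le3$, the scheme \eqref{JD} is a smooth retraction with planar curves. Thus for $n\ge2p+1\ge5$ every direction has its circle, but the circles cannot be chosen so as to form a smooth retraction. Smoothness in $E$ is not used in the convergence proof of \S\ref{sec:method}.

Table \ref{tab} lists the cost of a new trial stepsize. Its first five flop counts are taken from \cite[Table 1]{JD}. In every row the first trial stepsize costs $O(np^2)$ flops. We have not optimized the constant in that term, and the new schemes should be expected to pay more for the first trial than \eqref{JD}. Their advantage lies in searches that use many trials or are exact.

\begin{table}[ht]
\centering
\caption{Degree and cost of a new trial stepsize for $1<p<n$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
update scheme & degree & new $\tau$\\
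\hline
geodesic & not rational & $4np^2+80p^3$\\
polar decomposition & not rational & $2np^2+2np+\frac{32}{3}p^3$\\
QR factorization & not rational & $2np^2+2np$\\
Wen--Yin & $2m$ & $4np^2+np+\frac{40}{3}p^3$\\
Jiang--Dai \eqref{JD} & $2m$ & $2np^2+3np+\frac23p^3$\\
\eqref{four}, all $n$ & at most $4$ & $8np$\\
\eqref{circle} with \eqref{explicit}, $n\ge3p$ & $2$ & $4np$\\
\hline
\end{tabular}
\end{table}

\section{A feasible method and its global convergence}\label{sec:method}

\subsection{Exact line search}

Let $d=2$ for the scheme \eqref{circle} and $d=4$ for \eqref{four}. By \eqref{angle}, the entries of $Y$ are trigonometric polynomials in $\theta$ of degree at most $d/2$. The value $\theta=\pi$ closes the curve and is feasible by continuity.

Suppose that $\mF$ is a polynomial of degree $k$. Then $\phi(\theta)=\mF(Y)$ is a trigonometric polynomial of degree at most $kd/2$. Unless $\phi$ is constant, its critical points come from the zeros of $e^{ikd\theta/2}\phi'(\theta)$, which is a polynomial of degree at most $kd$ in $e^{i\theta}$. Global minimization along the curve therefore needs one scalar equation of degree at most $kd$, whatever $n$ and $p$ are.

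For a quadratic $\mF$ with Hessian $\mathcal A$, the equation on the circle is explicit. Put
\[
Z_1=-E/\nu,\qquad Z_2=H/\nu^2,\qquad a_i=\langle G,Z_i\rangle,\qquad b_{ij}=\langle Z_i,\mathcal AZ_j\rangle .
\]
With $s=\sin\theta$ and $c=\cos\theta$,
\[
\phi(\theta)=\mF(X)+a_1s+a_2(1-c)+\tfrac12b_{11}s^2+b_{12}s(1-c)+\tfrac12b_{22}(1-c)^2 .
\]
Once the five scalars are known, a trial value costs $O(1)$ flops. In the variable $t=\tan(\theta/2)=\nu\tau/2$, the equation $\phi'(\theta)=0$ becomes
\begin{equation}\label{quartic}
a_1+2(a_2+b_{11})t+6b_{12}t^2+2(a_2-b_{11}+2b_{22})t^3-(a_1+2b_{12})t^4=0 .
\end{equation}
The minimum is attained at a real root or at $\theta=\pi$. This is the computation that \cite{Xu} carries out for Givens rotations. By Theorem \ref{thm:two}, it applies to every tangent direction when $n\ge2p+1$.

\subsection{Convergence}

We use the direction denoted by $D_{1/4}$ in \cite{JD}. It vanishes exactly at the stationary points of \eqref{prob}.

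\begin{algorithm}[Feasible gradient method of low degree]\label{alg}\mbox{}
\begin{description}
\item[Step 0] Choose $X_0\in\St$, $\bar\tau>0$ and $\sigma,\delta\in(0,1)$. Set $k=0$.
\item[Step 1] Compute $G_k=\mathcal D\mF(X_k)$ and $E_k=G_k-X_k\sym(X_k^{\T}G_k)$. If $E_k=0$, stop.
\item[Step 2] Form the curve $Y$ for $(X_k,E_k)$, either by \eqref{circle} with a solution of \eqref{C} such that $\nu\le\sqrt2\|E_k\|_2$, or by \eqref{four}.
\item[Step 3] Let $X_{k+1}$ minimize $\mF$ on the closed curve (exact search). Alternatively, let $X_{k+1}=Y(\tau)$ for the first $\tau$ in $\bar\tau,\sigma\bar\tau,\sigma^2\bar\tau,\dots$ with $\mF(Y(\tau))\le\mF(X_k)-\delta\tau\|E_k\|_{\F}^2$ (backtracking).
\item[Step 4] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

The standard sufficient-decrease argument \cite{BAC,JD} applies, since it concerns one curve at a time.

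\begin{theorem}\label{thm:conv}
Suppose that on $\St$ the gradient $\mathcal D\mF$ is $L_0$-Lipschitz and bounded by $c_0$ in the Frobenius norm. Put $L=L_0+\sqrt2c_0$ if only circles are used, and $L=16L_0+23c_0$ otherwise. Let $\mF_*$ be the optimal value of \eqref{prob}. If Algorithm \ref{alg} performs $N$ iterations, then
\[
\min_{0\le k<N}\|E_k\|_{\F}^2\le\frac{\mF(X_0)-\mF_*}{\gamma N},
\]
where $\gamma=1/(2L)$ for exact search and $\gamma=\delta\min\{\bar\tau,2\sigma(1-\delta)/L\}$ for backtracking. If the algorithm does not stop, then $E_k\to0$.
\end{theorem}

\begin{proof}
Let $\psi(\tau)=\mF(Y(\tau))$, so that $\psi'(0)=-\langle G_k,E_k\rangle=-\|E_k\|_{\F}^2$. By Lemma \ref{lem:circle}(i) and Theorem \ref{thm:four}, for $\tau\ge0$,
\[
\psi'(\tau)-\psi'(0)=\langle\mathcal D\mF(Y(\tau))-G_k,Y'(\tau)\rangle+\langle G_k,Y'(\tau)-Y'(0)\rangle\le L\tau\|E_k\|_{\F}^2 .
\]
Hence $\psi(\tau)\le\psi(0)-\tau(1-L\tau/2)\|E_k\|_{\F}^2$. Exact search does at least as well as $\tau=1/L$, and backtracking accepts every $\tau\le2(1-\delta)/L$. In both cases $\mF(X_k)-\mF(X_{k+1})\ge\gamma\|E_k\|_{\F}^2$. Summation over $k$ gives both assertions.
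\end{proof}

\section{Several extensions}\label{sec:ext}

Firstly, consider the generalized constraint $X^{\T}BX=K$ with $B$ and $K$ positive definite. The linear map $X\mapsto B^{1/2}XK^{-1/2}$ takes its feasible set onto $\St$ and preserves degree and uniformity. So the least degree is again the one given in Theorem \ref{thm:main}.

Secondly, consider the complex constraint $X^*X=I_p$. Lemma \ref{lem:circle} and the proof of Theorem \ref{thm:two} remain valid with conjugate transposes. Fact \ref{fact} is replaced by the matrix Fej\'er--Riesz theorem: a Hermitian $p\times p$ matrix polynomial that is positive semidefinite on $\R$ equals $B(t)^*B(t)$ for a $p\times p$ matrix polynomial $B$ (see \cite{HS}). Thus $n\ge2p$ already suffices for circles.

Finally, consider multiple constraints $X_i^{\T}X_i=I_{p_i}$, $i=1,\dots,\ell$, with $X_i\in\R^{n_i\times p_i}$ and $n_i\ge2p_i+1$. Theorem \ref{thm:two} allows every $\nu\ge\|E_i\|_2$ in block $i$, so all blocks can use $\nu=\max_i\|E_i\|_2$. The joint curve is then a single circle, however many blocks there are. An example is the nearest low-rank correlation matrix problem of \cite[\S6.2]{JD}, which minimizes a quartic polynomial over a product of unit spheres in $\R^r$. For $r\ge3$ one can take
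\[
H_i=-\|E_i\|_2^2X_i+\|E_i\|_2\sqrt{\nu^2-\|E_i\|_2^2}\;z_i ,
\]
where $z_i$ is any unit vector orthogonal to $X_i$ and $E_i$. Exact line search then needs one equation of degree at most eight, for any size of the correlation matrix.

\section{Conclusion}\label{sec:concl}

The degree of a constraint preserving update scheme need not grow with $p$. For uniform schemes the least degree is two when $n\ge2p+1$ or $n\le3$, and four otherwise. The degree $2m$ of the Jiang--Dai scheme is exactly the price of orthogonal invariance. Giving up that invariance yields trial points in $O(np)$ flops and exact line search by an equation of fixed degree.

Our results concern exact arithmetic, and we report no numerical experiments. Whether the cheaper search repays the larger setup cost will depend on the problem. Two questions remain. One is whether every direction has some circle, with no bound on the radius, in the strip $2p-3\le n\le2p$. The other is the least degree of a smooth retraction, which for $m\ge2$ lies between $4$ and $2m$ by Theorem \ref{thm:smooth}.

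\appendix

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

We prove (i) and (ii) together. In both cases $m\ge2$. Let $\Sigma=\Diag(1,\dots,1,\epsilon)\in\R^{m\times m}$ and
\begin{equation}\label{Ahat}
\widehat A=\begin{bmatrix}0&-\Sigma&0\\ \Sigma&0&0\\0&0&0\end{bmatrix}\in\R^{n\times n},
\end{equation}
with blocks of sizes $m$, $m$ and $n-2m$. Let the columns of $X$ be distinct coordinate vectors, the first $m$ being $e_1,\dots,e_m$. If $n\le2p$ and $n$ is odd, then $n=2m+1$ and $p\ge m+1$, and we take $e_n$ as column $m+1$. Put $E=\widehat AX$. Then $E\in\TX$ and $\|E\|_2=1$.

Let $(H,\nu)$ be a solution of \eqref{C} as in the statement. We claim that the first $m$ columns of $H$ vanish below row $2m$. This is trivial if $n=2m$. In case (ii) we have $m=p$, and it follows from the hypothesis on $H$. There remains $n=2m+1\le2p$. Then $Ee_{m+1}=0$, so $He_{m+1}=0$ by (c). The entry $(m+1,j)$ of (a) now gives $e_n^{\T}He_j=0$, as claimed.

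We may thus write the first $m$ columns of $X$, $E$ and $H$ as
\[
\begin{bmatrix}I_m\\0\\0\end{bmatrix},\qquad\begin{bmatrix}0\\ \Sigma\\0\end{bmatrix},\qquad\begin{bmatrix}T\Sigma\\ \Gamma\Sigma\\0\end{bmatrix},\qquad T,\Gamma\in\R^{m\times m}.
\]
The leading $m\times m$ blocks of \eqref{C} say that
\begin{equation}\label{TG}
T\Sigma+\Sigma T^{\T}=-2\Sigma^2,\qquad \Gamma^{\T}=-\Gamma,\qquad T^{\T}T+\Gamma^{\T}\Gamma=\nu^2I_m .
\end{equation}
Since $\Gamma$ is skew-symmetric and $m\ge2$, the largest eigenvalue of $\Gamma^{\T}\Gamma$ has multiplicity at least two. So does the smallest eigenvalue of $T^{\T}T$. Its eigenspace therefore contains a unit vector $v\perp e_m$. For this vector $\Sigma v=v$, and the first equation of \eqref{TG} gives $v^{\T}Tv=-1$. Hence the smallest singular value of $T$ is $\|Tv\|_2\ge1$.

On the other hand, the same equation gives $T_{mm}=-\epsilon$ and $T_{mj}=-\epsilon T_{jm}$ for $j<m$. The third equation gives $\|Te_m\|_2\le\nu$. Consequently
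\[
1\le\|T^{\T}e_m\|_2^2=\epsilon^2+\epsilon^2\sum_{j<m}T_{jm}^2\le\epsilon^2(1+\nu^2),
\]
which proves (i) and (ii).

For (iii), let $k=\lfloor p/2\rfloor$ and let $\Omega_0$ be block diagonal with the blocks $\left[\begin{smallmatrix}0&-j\\ j&0\end{smallmatrix}\right]$, $j=1,\dots,k$. Let $\Omega$ be $\Omega_0$, bordered by a zero row and column if $p$ is odd. Take any $X$ and $E=X\Omega$, so that $M=-\Omega^2$. Suppose that \eqref{C} holds, and write $H=XB+Z$ with $X^{\T}Z=0$.

If $p$ is odd, the last column of $B$ vanishes by (c), and then its last row vanishes by (a). Write the leading $2k\times2k$ block of $B$ as $(\Omega_0+\Delta)\Omega_0$. By (b), $\Delta$ is skew-symmetric, and then (a) gives $\Delta\Omega_0+\Omega_0\Delta=0$. So $\Delta$ commutes with $\Omega_0^2$ and is block diagonal with $2\times2$ blocks. Skew-symmetric $2\times2$ matrices commute, whence $2\Delta\Omega_0=0$ and $\Delta=0$.

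Thus $B=-M$, and (c) becomes $Z^{\T}Z=\nu^2M-M^2$. This matrix has the eigenvalues $j^2(\nu^2-j^2)$, $j=1,\dots,k$, each twice. Therefore
\[
n-p\ge\rank Z\ge2k-2\ge p-3,
\]
which contradicts $n\le2p-4$. \qed

\section{Proof of Proposition \ref{prop:inv}}\label{app:inv}

Take $X=[e_1,\dots,e_p]$ and $E=\widehat AX$, where $\widehat A$ is given by \eqref{Ahat} with $\Sigma=\Diag(\sigma_1,\dots,\sigma_m)$ and the $\sigma_j$ are linearly independent over $\mathbb Q$. Suppose that the curve $Y$ of an invariant scheme for $(X,E)$ has finite degree $2k$. Let $w_1,\bar w_1,\dots,w_k,\bar w_k$ be the zeros of its denominator.

Fix $j\le m$. Let $Q_n$ change the signs of the coordinates $j$ and $m+j$, and let $Q_p=X^{\T}Q_nX$. Since $Q_n$ commutes with $\widehat A$, we have $Q_nXQ_p=X$ and $Q_nEQ_p=E$. Invariance gives $Q_nYQ_p=Y$, so column $j$ of $Y$ is supported in the rows $j$ and $m+j$. The rational function $z_j=Y_{jj}+iY_{m+j,j}$ therefore has modulus one on $\R$, with $z_j(0)=1$ and $z_j'(0)=-i\sigma_j$.

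The identity $z_j(\tau)\overline{z_j(\bar\tau)}=1$ shows that the zeros of $z_j$ are the conjugates of its poles, with the same multiplicities. Hence there are integers $\mu_{jl}$ with
\[
z_j(\tau)=\prod_{l=1}^k\Big(\frac{1-\tau/w_l}{1-\tau/\bar w_l}\Big)^{\mu_{jl}},\qquad\text{and so}\qquad \sigma_j=2\sum_{l=1}^k\mu_{jl}\operatorname{Im}\frac1{w_l}.
\]
The $m$ independent numbers $\sigma_j$ lie in the rational span of $k$ numbers. Thus $k\ge m$. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

As in \cite{Tim}, we work with the second-order Taylor coefficient. Suppose that all the curves are planar, and let $\mathcal B=\mathrm D^2\mathcal R(0)$, a symmetric bilinear map on $\TX$. By Lemma \ref{lem:circle}(ii), for $E\ne0$,
\[
\mathcal B(E,E)=\alpha(E)E+H(E),\qquad \alpha(E)=\langle\mathcal B(E,E),E\rangle/\|E\|_{\F}^2,
\]
where $H(E)$ satisfies \eqref{C} with $\nu(E)=\|H(E)\|_{\F}/\|E\|_{\F}>0$. The functions $\alpha$ and $\nu$ are continuous on $\TX\setminus\{0\}$.

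Let $\mathcal Z$ be the set of pairs $(v,E)$ with $v\in\R^p$, $\|v\|_2=1$, $0\ne E\in\TX$ and $Ev=0$. Fix such a pair and put $x=Xv$. By (c), $H(E)v=0$, and so $\mathcal B(E,E)v=0$. For $u\perp x$, the matrix $\Delta_u=(ux^{\T}-xu^{\T})X$ belongs to $\TX$ and satisfies $\Delta_uv=u$. Define a linear map $S=S(v,E)$ on $\R^n$ by
\[
Sx=0,\qquad Su=2\mathcal B(E,\Delta_u)v-\alpha(E)u\quad\text{for } u\perp x .
\]
It depends continuously on $(v,E)$. Replacing $v$ by $-v$ changes the sign of $\Delta_u$, so $S(-v,E)=S(v,E)$.

Let $u\perp x$ and $E_s=E+s\Delta_u$. Then $E_sv=su$, and as $s\to0$,
\[
H(E_s)v=\mathcal B(E_s,E_s)v-\alpha(E_s)su=s\,Su+o(s).
\]
The equations \eqref{C} for $E_s$, evaluated as quadratic forms at $v$, read
\[
x^{\T}H(E_s)v=-s^2\|u\|_2^2,\qquad s\,u^{\T}H(E_s)v=0,\qquad \|H(E_s)v\|_2=\nu(E_s)|s|\,\|u\|_2 .
\]
In the limit we obtain $x^{\T}Su=0$, $u^{\T}Su=0$ and $\|Su\|_2=\nu(E)\|u\|_2$. So $S$ is skew-symmetric and its null space is spanned by $x$. It follows that the skew-symmetric matrix
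\[
\widehat S(v,E)=\begin{bmatrix}S(v,E)&Xv\\-(Xv)^{\T}&0\end{bmatrix}
\]
of order $n+1$ is nonsingular. This is impossible for even $n$. For odd $n$, the Pfaffian of $\widehat S$ is a continuous function on $\mathcal Z$ without zeros. It changes sign when $v$ is replaced by $-v$, because this amounts to a congruence by $\Diag(1,\dots,1,-1)$.

To reach a contradiction, we join some $(v,E)$ to $(-v,E)$ within $\mathcal Z$. Since $p\ge2$ and $n\ge4$, there are orthonormal $y_1,y_2\in\R^n$ orthogonal to $Xe_1$ and $Xe_2$. For $0\le t\le\pi$ put
\[
v(t)=e_1\cos t+e_2\sin t,\qquad a(t)=Xv'(t),\qquad b(t)=y_1\cos t+y_2\sin t,
\]
and $E(t)=\big(b(t)a(t)^{\T}-a(t)b(t)^{\T}\big)X\in\TX$. Then $E(t)v(t)=0$ and $E(t)v'(t)=b(t)\ne0$, so the path lies in $\mathcal Z$. Its end points satisfy $v(\pi)=-v(0)$ and $E(\pi)=E(0)$. The Pfaffian must vanish somewhere along it, a contradiction. \qed

\end{document}
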